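# Where the Escape from Small-Gain Ends: An Exponential Law for Partial-State Feedback with Time-Varying Input Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Deadzone-Adapted Disturbance Suppression (DADS) regulates strict-feedback systems without known bounds for disturbances, input coefficients or the strength of unmodeled dynamics, when all states between the input and the output are measured. We study what happens when some of these states are not measured. Let $g$ be the largest number of consecutive unmeasured states, and let the input coefficients vary arbitrarily fast within a relative tolerance $\delta\in(0,1)$. If $g\ge3$ and $\delta\ge432g^32^{-g}$, we prove that no deterministic causal feedback law keeps even a disturbance-free chain of integrators bounded. If $\delta\le3.21^{-(g+1)}/(4(g+1))$, we construct a switching DADS controller that achieves global practical output regulation with bounded signals. This controller requires linear growth in the unmeasured states of the chain and a known growth envelope in the measured ones. It allows output-driven, bounded-input-bounded-state dynamics of any dimension with an unknown nonlinear gain. Hence the tolerable variation is $\exp(-\Theta(g))$, and the largest admissible sensor spacing is $\Theta(\log(1/\delta))$ as $\delta\to0$. The exact base of the exponential remains open.

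## 1. Introduction

A robust design based on the small-gain theorem [4] must know how large the uncertainty is. Adaptive control aims to remove this requirement, and the Deadzone-Adapted Disturbance Suppression (DADS) scheme [7, 10] does so for time-varying parameters and disturbances. Karafyllis and Krstic [8] showed that DADS also escapes the small-gain requirement for unmeasured, possibly infinite-dimensional dynamics attached to a scalar Ordinary Differential Equation (ODE) with an unknown time-varying input coefficient. They asked about strict-feedback systems, and Karafyllis, Aslanidis and Krstic [9] treated that case.

In [8, 9], as in the prescribed performance design of [1], every state on the path from the input to the output is measured. Classical designs that measure only the output take the input coefficients to be constant or known (see [11, 13, 15, 17], and [2] for funnel control). An unknown time-varying sensor gain is allowed in [3, 12], for chains with known coefficients. This leaves a basic question: *how partial can the state measurement be when the input coefficients are unknown and time-varying?*

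We answer this question up to a constant factor in the sensor spacing, for small variations of the coefficients. The sizes of the disturbances, the coefficients and the interconnection gain may all be unknown and arbitrarily large. However, the *relative variation* of the coefficients must obey a small-gain condition that no controller can escape. The condition tightens exponentially with the number of consecutive unmeasured states. For example, no deterministic output feedback keeps a chain of 32 integrators bounded if three of its coefficients may vary by one percent.

The main contribution is the impossibility result, Theorem 1. Earlier limitations have different sources:

- superlinear growth in unmeasured states [14];
- unknown nonlinearities in discrete time [19];
- unstructured dynamic uncertainty [16];
- the sample complexity of learning, which can be exponential for integrator-like systems [18].

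In Theorem 1 the plant is linear, the uncertainty consists of three real gains close to 1, and the measurements are continuous and exact. The controller is arbitrary and only boundedness is requested. To our knowledge, no impossibility result of this kind has been published.

Theorem 2 shows that the exponential order is attained. Its proof combines known tools: high-gain scaling [11, 17], search over a dense set of gains [13], switching that enforces a transient bound [15], and updates triggered by the regulation error [6]. Unlike the controllers of [8, 9], the resulting controller is not smooth.

Section 2 presents the phenomenon for a chain of integrators. Section 3 states the two theorems. Section 4 applies them to sensor placement, to an interconnection with a Partial Differential Equation (PDE), and to uncertain sensors. The proofs are in Section 5, and Section 6 lists open questions.

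**Notation and Basic Notions.**

* $\mathbb R_+=[0,+\infty)$. For a vector $x$, $|x|$ is the maximum norm and $x'$ is the transpose. The essential supremum of the norm of a signal $d$ is $\|d\|_\infty$. A state with values in a normed space is written $w[t]$.

* The set of measured indices is $\mathcal M\subseteq\{1,\dots,n\}$, and always $1\in\mathcal M$. We write $Y=(x_l)_{l\in\mathcal M}$ and $Y_i=(x_l)_{l\in\mathcal M,\,l\le i}$. The *gap* $g$ is the largest number of consecutive indices in $\{1,\dots,n\}\setminus\mathcal M$. We set $x_{n+1}=u$ and regard it as measured.

* A *feedback law* is any map that assigns a value $u(t)$ to the record $(Y(s))_{0\le s\le t}$. It may be defined for some records only, and no regularity is required. This includes deterministic adaptive, time-varying, hybrid and infinite-dimensional controllers whose initial state is fixed or is determined by $Y(0)$.

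* A closed-loop *solution* of a finite-dimensional plant, on an interval $I$ with minimum $0$, is a locally absolutely continuous $x$ for which $u$ is defined and locally integrable and the plant equations hold a.e. A point of $\mathbb R^n$ counts as a solution on $I=\{0\}$.

* A feedback law *keeps the plant bounded on* $O\subseteq\mathbb R^n$ if, for all admissible coefficients, every solution with $x(0)\in O$ is the restriction of a bounded solution on $\mathbb R_+$. The bound may depend on the solution. We omit $O$ when $O=\mathbb R^n$.

## 2. No Escape from Small-Gain: A Simple Example

Let $\delta\in(0,1)$ be known and consider the chain

$$\dot x_i=b_i(t)x_{i+1},\qquad |b_i(t)-1|\le\delta,\qquad i=1,\dots,n, \tag{2.1}$$

with measurable coefficients $b_i$. If all states are measured, then every $\delta<1$ can be handled. If only $x_1$ is measured but the coefficients are constant, then again every $\delta<1$ can be handled. Both facts are classical, and both follow from Theorem 2.

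Suppose now that only $x_1$ is measured and that the coefficients vary. Let $\delta_n$ be the supremum of all $\delta\in(0,1)$ for which some feedback law keeps (2.1) bounded. Theorem 1 with $g=n-1$ and Lemma 2 give the following result.

**Corollary 1:** *For every $n\ge1$,*

$$\frac{3.21^{-n}}{2n}\le\delta_n\le864\,n^3\,2^{-n}. \tag{2.2}$$

*When $\delta$ equals the lower bound, a linear time-invariant controller stabilizes (2.1) exponentially.*

Thus, asymptotically, each additional integrator costs between $1$ and $\log_23.21<1.69$ bits of accuracy in the coefficients, however the controller is designed.

Here is an informal account of the factor $2^n$. A control impulse applied $\sigma$ time units ago, through a slightly wrong coefficient, leaves an error that grows like $(t+\sigma)^N$ with $N$ close to $n$. The controller must eventually react. Its reaction is also slightly wrong, and two coefficients near the sensor can hide the new error until the reaction has taken effect. An early reaction needs a large effort, while a late one faces a large error. The inequality

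$$(t+\sigma)^N\ge2^N(t\sigma)^{N/2}$$

shows that, for every timing, a suitable size of the error is multiplied by at least $\delta2^N$, up to a polynomial factor. The argument then repeats.

## 3. General Results

The first result applies to every set of measured states.

**Theorem 1:** *Consider (2.1) with $\delta\in(0,1)$. Suppose that $x_{j+1},\dots,x_{j+g}$ are unmeasured, that $g\ge3$, and that*

$$\delta\ge432\,g^3\,2^{-g}. \tag{3.1}$$

*Then there is no feedback law that keeps (2.1) bounded on a non-empty open set. This remains true when $b_i\equiv1$ for all $i\notin\{j,j+1,j+g\}$.*

Three comments clarify the scope of the theorem.

- The obstruction is present for arbitrarily small initial states, so local and semiglobal designs fail too.
- It does not help to ask only for boundedness of $x_1$ and $u$. By Lemma 5, this implies boundedness of $x$.
- Smoothness of the coefficients does not restore uniform bounds. Suppose that a locally Lipschitz, time-invariant ODE controller bounded the plant and controller states uniformly over an open set of initial plant states and over all admissible $C^\infty$ coefficients. By mollification and the Arzelà–Ascoli theorem, the same bound would hold for measurable coefficients, contrary to Theorem 1.

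For the converse direction we consider the much larger class

$$\dot x_i=b_i(t)x_{i+1}+f_i(w,x,d),\qquad i=1,\dots,n. \tag{3.2}$$

The unmeasured state $w$ belongs to a normed space and has unknown dynamics. The bounded signal $d$, also with values in a normed space, collects the disturbances and the remaining parameters. The maps $f_i$ are unknown. In the following assumptions, $\chi:\mathbb R_+\to\mathbb R_+$ is an *unknown* non-decreasing function.

**(A1)** *Along every solution,*

$$\|w[t]\|\le\chi\Big(\|w[0]\|+\|d\|_\infty+\sup_{0\le s\le t}|x_1(s)|\Big). \tag{3.3}$$

**(A2)** *There is a known non-decreasing $\phi:\mathbb R_+\to[1,+\infty)$ such that, for all $i$ and all arguments,*

$$|f_i(w,x,d)|\le\chi\big(\|w\|+\|d\|+|x_1|\big)\,\phi(|Y_i|)\,\big(1+|(x_1,\dots,x_i)|\big). \tag{3.4}$$

**(A3)** *The $b_i$ are measurable with values in $[1/M,M]$, for an unknown $M\ge1$. Whenever $x_i$ or $x_{i+1}$ is unmeasured, there is an unknown constant $\bar b_i\in[1/M,M]$ with*

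$$|b_i(t)/\bar b_i-1|\le\delta\quad\text{for all }t\ge0. \tag{3.5}$$

Assumption (A2) imposes linear growth in the unmeasured components of $x$. Some growth restriction on them is unavoidable in global problems (see [14]).

We next describe the controller. Let $1=j_1<\dots<j_q$ be the measured indices, and set $j_{q+1}=n+1$ and $k_l=j_{l+1}-j_l\le g+1$. Given $\varepsilon,c>0$, put $a(t)=\exp(-ct)x_1(0)$.

The adapted gain $z$ is a positive integer, and $z(0)$ is the least positive integer with $z(0)\ge|Y(0)|$. Let $t_0$ denote the time of the latest update of $z$, initially $t_0=0$. Between updates, the controller is the linear cascade

$$\begin{aligned}
&\alpha_0=a-a(t_0),\qquad e_l=x_{j_l}-x_{j_l}(t_0)-\alpha_{l-1},\\
&\alpha_l=\mathcal C_{l,z}\,e_l\quad(l=1,\dots,q),\qquad u=\alpha_q .
\end{aligned} \tag{3.6}$$

Here the $\mathcal C_{l,z}$ are linear time-invariant systems. Their joint state $\zeta$ has dimension at most $n$ and is set to zero at $t_0$. The update law is

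$$z\to z+1\quad\text{when}\quad V:=\max\left(\frac{|x_1-a|}{\varepsilon(1-2^{-z})},\ \frac{|(Y,\zeta,u)|}{2B_z}\right)\ \text{reaches }1. \tag{3.7}$$

The region $V<1$ is the deadzone. The systems $\mathcal C_{l,z}$ and the constants $B_z$ are constructed in Section 5.

**Theorem 2:** *Let $\varepsilon,c>0$ and suppose that*

$$0<\delta\le\frac{3.21^{-(g+1)}}{4(g+1)}. \tag{3.8}$$

*There exist $\mathcal C_{l,z}$ and $B_z$, depending only on $n,\mathcal M,\delta,\phi,\varepsilon$, with the following property. For every $\chi$ and every $r\ge1$ there is a constant $B$ such that every solution of (3.2), (3.6), (3.7) under (A1)–(A3) with*

$$\|w[0]\|+|x(0)|+\|d\|_\infty+M\le r \tag{3.9}$$

*satisfies, on its whole interval of existence,*

$$|x_1(t)-\exp(-ct)x_1(0)|<\varepsilon, \tag{3.10}$$

$$\|w[t]\|+|x(t)|+|\zeta(t)|+|u(t)|+z(t)\le B. \tag{3.11}$$

The estimates have the following consequences.

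- For the prescribed controller initialization, (3.10) is a practical input-to-output stability estimate with zero gain and assignable residual constant. Estimate (3.11) is the corresponding uniform bounded-input-bounded-state estimate.
- The gain does not drift and is updated only finitely many times.
- Solutions are global whenever bounded solutions of the plant can be continued, as for locally Lipschitz ODEs. As in [8], we do not study the well-posedness of infinite-dimensional $w$-dynamics.
- When $g=0$, condition (3.5) is void, so the coefficients may vary over any compact range in $(0,+\infty)$.

The chain (2.1) satisfies (A1)–(A3). Therefore Theorem 1 shows that, under (3.1), no controller of any structure can deliver the conclusions of Theorem 2.

## 4. Special Cases

**Case A: The number of sensors.** For small $\delta$, let $k_-(\delta)$ be the largest integer $k$ with $\delta\le3.21^{-k}/(4k)$. Let $k_+(\delta)$ be the least integer $k\ge3$ with $\delta\ge432k^32^{-k}$. As $\delta\to0$,

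$$k_+(\delta)\sim\log_2(1/\delta),\qquad k_-(\delta)\sim\frac{\log_2(1/\delta)}{\log_23.21}.$$

Fewer than $n/k_+$ sensors leave $k_+$ consecutive states unmeasured. On the other hand, measuring $x_1,x_{1+k_-},x_{1+2k_-},\dots$ gives $g+1\le k_-$. Hence we obtain the following result.

**Corollary 2:** *If fewer than $n/k_+(\delta)$ states are measured, no feedback law keeps (2.1) bounded. With $\lceil n/k_-(\delta)\rceil$ equally spaced measured states, one controller guarantees (3.10), (3.11) for all systems (3.2) that satisfy (A1)–(A3) with the given $\phi$ and $\delta$.*

**Case B: Interconnection with a PDE.** Let $w[t]\in L^2(0,1)$ be a strong solution of

$$w_t=\bar p\,w_{\sigma\sigma}+K(\sigma,x_1),\qquad w(t,0)=w(t,1)=0,$$

where $\bar p>0$ and the continuous function $K$ are unknown. Wirtinger's inequality gives

$$\frac{d}{dt}\|w\|^2\le-\bar p\pi^2\|w\|^2+\frac{\|K(\cdot,x_1)\|^2}{\bar p\pi^2}.$$

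Thus (A1) holds without any growth condition on $K$. The dissipation inequality assumed in [8] also implies (A1), so the transport and damped wave equations of [8] are covered. For couplings that satisfy (A2), the number of sensors in Corollary 2 is independent of the PDE and of the strength of the interconnection.

**Case C: An uncertain sensor.** Consider

$$\dot x_1=b_1(t)x_2,\quad\dot x_i=x_{i+1}\ \ (1<i<n),\quad\dot x_n=b_n(t)u,\quad y=b_0(t)x_1, \tag{4.1}$$

where only $y$ is measured and $b_0,b_1,b_n$ take values in $[1-\delta,1+\delta]$. Measuring $y$ amounts to measuring an additional state $x_0$ with $\dot x_0=y$. Theorem 1 with $g=n$ gives the following result.

**Corollary 3:** *If $n\ge3$ and $432n^32^{-n}\le\delta<1$, then no feedback law driven by $y$ keeps (4.1) bounded.*

For high orders, the designs of [3, 12] therefore cannot be extended to input coefficients with even a small fixed unknown variation.

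## 5. Proofs

### 5.1. Proof of Theorem 1

The first lemma finds, in a segment of polynomials, one that is far from having a positive double zero. It is a quantitative Sard statement in the spirit of [20].

**Lemma 1:** *Let $m\ge2$ and $\kappa=1/(18m^3)$. Let $Q,\Delta$ be real polynomials of degree at most $m$, where $\Delta$ is non-constant and has non-negative coefficients. Then there is $\gamma\in[-1,1]$ such that $P=Q+\gamma\Delta$ satisfies*

$$\max\left(\frac{|P(t)|}{\Delta(t)},\frac{|\dot P(t)|}{\dot\Delta(t)}\right)>\kappa\quad\text{for all }t>0. \tag{5.1}$$

**Proof:** Put $t=\exp(\theta)$, $f(\theta)=Q(t)/\Delta(t)$ and $\psi=\arctan f$. Define

$$\mu=2m\kappa=\frac1{9m^2},\qquad Z=\{\theta\in\mathbb R:|df/d\theta|\le\mu\}.$$

For every $\gamma$ we have

$$\frac{df}{d\theta}=\frac{t\dot\Delta}{\Delta}\left(\frac{\dot P}{\dot\Delta}-\frac P\Delta\right),\qquad0<\frac{t\dot\Delta}{\Delta}\le m.$$

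If (5.1) fails at $t$, then $\theta\in Z$ and $|\psi(\theta)+\arctan\gamma|\le\kappa$. The number $-\arctan\gamma$ ranges over an interval of length $\pi/2$. It therefore suffices to show that the set of points within distance $\kappa$ of a point of $\psi(Z)$ has measure less than $\pi/2$.

The function $\psi$ is the argument of the polynomial $\Delta+\mathrm iQ$, which has no positive zero. Write its non-real zeros, of which there are at most $m$ with multiplicity, as $\exp(\theta_l+\mathrm i\varphi_l)$. Then

$$\frac{d\psi}{d\theta}=\sum_l\frac{\sin\varphi_l}{2\left(\cosh(\theta-\theta_l)-\cos\varphi_l\right)}.$$

The Cauchy–Schwarz inequality gives $|\sinh s\,\sin\varphi|+\cos\varphi\le\cosh s$. Since also $2|\sinh s|\ge s^2$, the $l$-th term is at most $(\theta-\theta_l)^{-2}$ in absolute value. Moreover, $|d\psi/d\theta|\le\mu$ on $Z$. Hence

$$\operatorname{meas}\psi(Z)\le\int_Z\left|\frac{d\psi}{d\theta}\right|d\theta\le m\int_{\mathbb R}\min(\mu,s^{-2})\,ds=4m\sqrt\mu=\frac43 .$$

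The boundary points of $Z$ correspond to zeros of the two polynomials $t(\dot Q\Delta-Q\dot\Delta)\pm\mu\Delta^2$, whose degrees are at most $2m$. Neither polynomial vanishes identically, because $\ln t$ is not a rational function. So $Z$, and therefore $\psi(Z)$, is a union of at most $4m$ intervals, possibly degenerate. The measure in question is at most

$$\frac43+8m\kappa\le\frac43+\frac19<\frac\pi2 .\qquad\lhd$$

**Proof of Theorem 1:** Suppose that a feedback law keeps (2.1) bounded on a non-empty open set $O$, where only $b_j,b_{j+1},b_{j+g}$ may differ from 1. Set

$$m=g-1,\quad\nu=\frac{m-1}2,\quad\kappa=\frac1{18m^3},\quad\xi=(x_{j+1},\dots,x_{j+g}),\quad v=x_{j+g+1}.$$

For a polynomial $P$, let $J(P)=(P(0),\dot P(0),\dots,P^{(m)}(0))$.

A *family at time $\tau\ge0$* is a collection of closed-loop solutions $x^\gamma$ on $[0,\tau]$, $\gamma\in[-1,1]$, each with its own admissible coefficients and with $x^\gamma(0)\in O$, such that

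$$\xi^\gamma(\tau)=J(Q+\gamma\Delta). \tag{5.2}$$

Here $Q$ and $\Delta$ are polynomials of degree at most $m$. We require that $\Delta$ has non-negative coefficients, that $\dot\Delta(0)>0$, and that the *weight*

$$W=\inf_{t>0}\,t^{-\nu}\dot\Delta(t)$$

is positive. A family at time $0$ exists: take a short segment of initial states in $O$, with $\Delta$ a small positive multiple of $(1+t)^m$.

Starting from any family, we construct a later one with a larger weight.

*Step 1: Selection of one member.* Choose $\gamma^*$ by Lemma 1 and put $P=Q+\gamma^*\Delta$. Both $|P(1)|$ and $|\dot P(1)|$ are at most $3|J(P)|$. Also $m\Delta(1)\ge\dot\Delta(1)\ge W$. Thus (5.1) at $t=1$ gives

$$|x^{\gamma^*}(\tau)|\ge\frac{\kappa W}{3m}. \tag{5.3}$$

Set all coefficients equal to 1 after time $\tau$. By hypothesis, $x^{\gamma^*}$ extends to a bounded solution $x$ on $\mathbb R_+$. In Steps 2–4, time is counted from $\tau$.

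*Step 2: The controller must react.* Let $p=x_{j+1}$. Then $\xi=(p,\dot p,\dots,p^{(m)})$ and $p^{(m+1)}=v$ for $t\ge0$. Define

$$U(t)=\int_0^t\frac{(t-s)^m}{m!}|v(s)|\,ds.$$

Taylor's formula gives $|p-P|\le U$ and $|\dot p-\dot P|\le\dot U$.

Let $T$ be the first time at which $\dot U=\kappa\dot\Delta/2$, with $T=+\infty$ if there is none. Since $\dot U(0)=0<\dot\Delta(0)$, we have $T>0$. Up to time $T$ we have $\dot U\le\kappa\dot\Delta/2$, and integration gives $U\le\kappa\Delta/2$. It follows from (5.1) that

$$\max\left(\frac{|p(t)|}{\Delta(t)},\frac{|\dot p(t)|}{\dot\Delta(t)}\right)>\frac\kappa2\quad\text{for all finite }t\in(0,T]. \tag{5.4}$$

Since $W>0$ and $\nu>0$, both $\Delta$ and $\dot\Delta$ tend to $+\infty$. As $x$ is bounded, (5.4) forces $T<+\infty$. A second consequence of (5.4) is that, on $(0,T]$,

$$|p(t)|\le U(t)\quad\Longrightarrow\quad|\dot p(t)|>\dot U(t). \tag{5.5}$$

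*Step 3: An error in the reaction can be hidden.* For $\gamma\in[-1,1]$ put $\eta=\gamma\delta/3$. On $[0,T]$ define

$$\begin{aligned}
\tilde x_{j+1}&=p+\eta\min(U,|p|),\\
\tilde x_{j+1+i}&=p^{(i)}+\eta\,U^{(i)},\qquad i=1,\dots,m.
\end{aligned} \tag{5.6}$$

Leave the other components, and the past of the solution, unchanged. The corrections are absolutely continuous and vanish at $t=0$. They do not affect $Y$, so the feedback law produces the same input $u$.

We verify that $\tilde x$ solves (2.1) with admissible coefficients. All equations other than those with indices $j$, $j+1$, $j+g$ hold with coefficient 1.

- *Equation $j$.* We have $\dot{\tilde x}_j=p$ and $|\tilde x_{j+1}-p|\le|\eta||p|$. The equation holds with $b_j=p/\tilde x_{j+1}$ where $p\ne0$, and with $b_j=1$ where $p=0$.

- *Equation $j+1$.* On the set $\{U<|p|\}$ it holds with $b_{j+1}=1$. Almost everywhere on $\{|p|\le U\}$, the derivative of $\min(U,|p|)$ equals that of $|p|$. There the equation holds with
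$$b_{j+1}=\frac{\dot p+\eta\frac{d}{dt}|p|}{\dot p+\eta\dot U}.$$
By (5.5), $\dot p\neq0$, and both the numerator and the denominator differ from $\dot p$ by at most $|\eta||\dot p|$.

- *Equation $j+g$.* We have $\dot{\tilde x}_{j+g}=v+\eta|v|$. The equation holds with $b_{j+g}=1+\eta\operatorname{sgn}(v)$.

These three coefficients are measurable. Since $|\eta|\le\delta/3$, their values lie in

$$\left[\frac{1-|\eta|}{1+|\eta|},\frac{1+|\eta|}{1-|\eta|}\right]\subseteq[1-\delta,1+\delta].$$

*Step 4: The weight grows.* At time $T$, the solutions (5.6) satisfy (5.2) with new polynomials $Q_+,\Delta_+$, where $J(Q_+)=\xi(T)$ and

$$J(\Delta_+)=\frac\delta3\left(\min(U(T),|p(T)|),\ \dot U(T),\dots,U^{(m)}(T)\right).$$

The coefficients of $\Delta_+$ are non-negative, and $\dot\Delta_+(0)>0$. The binomial theorem gives

$$\dot\Delta_+(t)=\frac\delta3\int_0^T\frac{(t+T-s)^{m-1}}{(m-1)!}|v(s)|\,ds.$$

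For $t>0$ and $\sigma\in[0,T]$ we have

$$(t+\sigma)^{m-1}\ge2^{m-1}t^\nu\sigma^\nu\ge2^{m-1}t^\nu\,T^{-\nu}\sigma^{m-1}.$$

We apply this with $\sigma=T-s$ and use $\dot U(T)=\kappa\dot\Delta(T)/2$ to get

$$t^{-\nu}\dot\Delta_+(t)\ge\frac\delta3\,2^{m-1}T^{-\nu}\dot U(T)=\frac{\delta\kappa}{6}\,2^{m-1}T^{-\nu}\dot\Delta(T)\ge\Lambda W,$$

where

$$\Lambda=\frac{\delta\,2^g}{432(g-1)^3}.$$

By (3.1), $\Lambda>1$. So (5.6) defines a family at the original time $\tau+T$ with weight at least $\Lambda W$. All its members, and their coefficients, agree with those of $x^{\gamma^*}$ on $[0,\tau]$.

*Step 5: Iteration.* Repeating Steps 1–4 produces times $0=\tau_0<\tau_1<\cdots$ and selected solutions on $[0,\tau_k]$, each of which extends the previous one. Their union is a solution on $[0,\sup_k\tau_k)$ with admissible coefficients and initial state in $O$. If $\sup_k\tau_k$ is finite, we extend the coefficients by 1. By (5.3), this solution satisfies

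$$|x(\tau_k)|\ge\frac{\kappa W_0}{3m}\Lambda^k\to+\infty,$$

where $W_0$ is the initial weight. It is therefore not the restriction of a bounded solution, which is a contradiction. $\lhd$

### 5.2. Proof of Theorem 2

We first obtain a linear controller with an explicit margin. The constant $4G/\pi$ that appears below also governs the best Sobolev extension operators on a half-line (see [5]); we do not use that result.

**Lemma 2:** *Let $k\ge1$ and $0<\delta\le3.21^{-k}/(4k)$. There is a controller $\dot\zeta=F\zeta+Hp_1$, $p_{k+1}=K\zeta$ of dimension $k$ for the chain*

$$\dot p_i=(1+\vartheta_i)p_{i+1},\qquad i=1,\dots,k,$$

*and a matrix $\Pi>0$, such that the closed-loop matrix $A(\vartheta)$ satisfies*

$$A(\vartheta)'\Pi+\Pi A(\vartheta)\le-I\quad\text{whenever }|\vartheta|\le2\delta. \tag{5.7}$$

**Proof:** Let $\Phi$ be the Butterworth polynomial, that is, the monic real Hurwitz polynomial with $|\Phi(\mathrm i\omega)|^2=1+\omega^{2k}$. Poisson's formula gives

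$$\ln\Phi(1)^2=\frac2\pi\int_0^\infty\frac{\ln(1+\omega^{2k})}{1+\omega^2}\,d\omega\le\ln2+\frac{4G}\pi k,$$

where $G=\int_1^\infty\frac{\ln\omega}{1+\omega^2}d\omega=0.915965\ldots$ is Catalan's constant. Since $\exp(4G/\pi)=3.2099\ldots$, we get $\Phi(1)^2<2\cdot3.21^k$.

Write $\Phi(s)^2=s^kD(s)+N(s)$ with $\deg N<k$. Let $(F,H,K)$ be the companion realization of $-N/D$. Then $A(0)$ has characteristic polynomial $\Phi^2$ and is Hurwitz. For $\vartheta=0$, the transfer function from an additive input in equation $i$ to $p_l$ is

$$\frac{s^{k+l-1-i}D(s)}{\Phi(s)^2}\quad(l\le i),\qquad-\frac{s^{l-1-i}N(s)}{\Phi(s)^2}\quad(i<l\le k+1).$$

The coefficients of $\Phi^2$ are positive and sum to $\Phi(1)^2$. At $s=\mathrm i\omega$, each numerator is therefore at most $\Phi(1)^2\max(1,\omega^{2k})$ in modulus. So each transfer function is bounded by $\Phi(1)^2$.

Write $A(\vartheta)=A(0)+E\operatorname{diag}(\vartheta)C$, where $C$ returns $(p_2,\dots,p_{k+1})$. The preceding bounds give

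$$\|C(sI-A(0))^{-1}E\|_{H_\infty}\le k\,\Phi(1)^2<\frac1{2\delta}.$$

The strict bounded real lemma (see [21]) states that this inequality, with $A(0)$ Hurwitz, yields $\Pi>0$ such that

$$A(0)'\Pi+\Pi A(0)+\Pi EE'\Pi+4\delta^2C'C<0.$$

Completing the square and rescaling $\Pi$ gives (5.7). $\lhd$

From now on (3.8) is assumed, so Lemma 2 applies for all $k\le g+1$. The next lemma treats one measured state together with the unmeasured states that follow it.

**Lemma 3:** *Let $1\le k\le g+1$, $L\ge1$ and $\eta,\beta>0$. There are a constant $R$ and a linear time-invariant system $\alpha=\mathcal Cp_1$, with state $\zeta$ of dimension at most $k$, with the following property. Suppose that on $[0,T]$*

$$\dot p_i=b_ip_{i+1}+h_i,\qquad\frac1L\le b_i\le L,\qquad|h_i|\le L\big(1+|(p_1,\dots,p_i)|\big) \tag{5.8}$$

*for $i=1,\dots,k$, where $p_{k+1}=\alpha$, $p_1(0)=0$, $\zeta(0)=0$, and $p=(p_1,\dots,p_k)$ satisfies $|p(0)|\le L$. If $k\ge2$, suppose also that (3.5) holds for all $i$ with constants $\bar b_i\in[1/L,L]$, and that*

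$$|\bar b_1\cdots\bar b_k/\beta-1|\le\delta/2.$$

*Then $\alpha(0)=0$, $|p_1|\le\eta$, and $|p|,|\zeta|,|\alpha|,|\dot\alpha|\le R$ on $[0,T]$ (a.e. for $\dot\alpha$).*

**Proof:** For $k=1$ take $\alpha=-L^2(1+\eta^{-1})p_1$. Then $\frac d{dt}|p_1|\le L(1-|p_1|/\eta)$ a.e., so $|p_1|\le\eta$. The other bounds follow from (5.8).

For $k\ge2$ take $\lambda\ge1$ and

$$\dot\zeta=\lambda(F\zeta+Hp_1),\qquad\alpha=\lambda^kK\zeta/\beta.$$

Put $\bar p_i=\lambda^{1-i}\bar b_1\cdots\bar b_{i-1}p_i$ and $X=(\bar p,\zeta)$. Then

$$\dot X=\lambda A(\vartheta(t))X+\bar h,\qquad|\bar h|\le C_1(1+|X|),\qquad|X(0)|\le C_1/\lambda.$$

Here and below, the constants $C_i$ do not depend on $\lambda$, on $T$ or on the solution. We have $1+\vartheta_i=b_i/\bar b_i$ for $i<k$, and $1+\vartheta_k=(b_k/\bar b_k)(\bar b_1\cdots\bar b_k/\beta)$. Hence $|\vartheta|\le2\delta$, and (5.7) gives

$$\frac d{dt}(X'\Pi X)\le-\lambda|X|^2+C_2|X|(1+|X|).$$

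For $\lambda\ge2C_2$, the right-hand side is non-positive whenever $|X|\ge2C_2/\lambda$. Therefore $|X|\le C_3/\lambda$ on $[0,T]$. Fix $\lambda$ so large that also $C_3/\lambda\le\eta$. Then $|p_1|\le\eta$, and $p,\zeta,\alpha,\dot\alpha$ are linear functions of $X$ with uniformly bounded coefficients. $\lhd$

Let $\pi_l$ be the product of the $\bar b_i$ with $j_l\le i<j_{l+1}$ when $k_l\ge2$, and let $\pi_l=1$ when $k_l=1$. We call $\beta\in(0,+\infty)^q$ *accurate* if $|\pi_l/\beta_l-1|<\delta/2$ for all $l$.

**Lemma 4:** *Let $\rho\ge1$, $\eta\in(0,1/2]$ and $\beta\in(0,+\infty)^q$. There are linear time-invariant systems $\mathcal C_1,\dots,\mathcal C_q$ and a constant $\bar B\ge\rho$ with the following property. Suppose that the cascade (3.6) built from these systems drives (3.2) on $[t_0,t_1]$, that (A3) holds with $M\le\rho$, that $\beta$ is accurate, and that*

$$|x(t_0)|,\ |\alpha_0|,\ |\dot\alpha_0|\le\rho,\qquad|f_i|\le\rho\,\phi(|Y_i|)\big(1+|(x_1,\dots,x_i)|\big).$$

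*Then $|e_1|\le\eta$ and $|(x,\zeta,u)|\le\bar B$ on $[t_0,t_1]$.*

**Proof:** Put $R_0=\rho$. Given $R_{l-1}$, define

$$S_l=3R_{l-1},\qquad L_l=\rho\,\phi(S_l)(1+S_l)+R_{l-1}+\rho(1+\rho).$$

Let $\mathcal C_l$ and $R$ be given by Lemma 3 for $(k_l,L_l,\eta,\beta_l)$, and set $R_l=\max(S_l,R)$. Finally, let $\bar B=R_q$.

All $e_l$ and $\alpha_l$ vanish at $t_0$. Consider any interval $[t_0,t]\subseteq[t_0,t_1]$ on which $|e_l|\le1$ for all $l$. We show by induction on $l$ that, on this interval,

$$|x_i|\le R_l\quad(i<j_{l+1}),\qquad|\alpha_l|,|\dot\alpha_l|\le R_l. \tag{5.9}$$

This holds for $l=0$. Suppose that it holds for $l-1$. Since $x_{j_l}=e_l+\alpha_{l-1}+x_{j_l}(t_0)$, we get $|x_i|\le S_l$ for $i\le j_l$. In particular, $|Y_i|\le S_l$ for $i<j_{l+1}$.

The vector $p=(e_l,x_{j_l+1},\dots,x_{j_{l+1}-1})$ obeys equations of the form (5.8) with input $\alpha_l$. The term $h_i$ is $f_{j_l+i-1}$, with two possible additions:

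- the first equation also contains $-\dot\alpha_{l-1}$;
- when $l<q$, the last equation also contains $b_{j_{l+1}-1}\left(e_{l+1}+x_{j_{l+1}}(t_0)\right)$.

The three summands of $L_l$ account for these three contributions, so the bounds in (5.8) hold with $L=L_l$. Lemma 3 gives (5.9), the bound $R_l$ for the state of $\mathcal C_l$, and $|e_l|\le\eta\le1/2$.

By continuity, no $|e_l|$ can reach 1. Hence the estimates hold on all of $[t_0,t_1]$. $\lhd$

The last lemma is an estimate of Landau–Kolmogorov type. It bounds the unmeasured states while an unsuitable controller is in use.

**Lemma 5:** *Suppose that $x$ satisfies (5.8) on $[0,T]$, with $k=n$, $p=x$, $p_{n+1}=u$ and $L\ge1$. If $|x(0)|\le L$ and $|x_1|,|u|\le L$ on $[0,T]$, then*

$$|x|\le\Omega(L):=L(7L)^{n(n-1)}\quad\text{on }[0,T].$$

**Proof:** Put $X_1=L$ and $X_i=(7L)^{2(n+1-i)}X_{i-1}$ for $i=2,\dots,n+1$. Then $X_{n+1}=X_n=\Omega(L)$, and $X_i^2=49L^2X_{i-1}X_{i+1}$ for $2\le i\le n$.

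Suppose that $t$ is the first time at which $|x_i|=X_i$ for some $i\in\{2,\dots,n\}$. On $[0,t]$ we have $|\dot x_i|\le3LX_{i+1}$. Since $|x_i(0)|\le X_i/2$, it follows that $t\ge\tau:=X_i/(6LX_{i+1})$ and that $|x_i|\ge X_i/2$ on $[t-\tau,t]$. On this interval $\dot x_{i-1}$ has a fixed sign, and

$$|\dot x_{i-1}|\ge\frac{X_i}{2L}-2LX_{i-1}\ge\frac{X_i}{4L}.$$

Hence $2X_{i-1}\ge\tau X_i/(4L)$. This says $X_i^2\le48L^2X_{i-1}X_{i+1}$, a contradiction. $\lhd$

**Proof of Theorem 2:** Fix a sequence $\beta^{(1)},\beta^{(2)},\dots$ that is dense in $(0,+\infty)^q$, and put $\rho_1=1$. Recursively, let $\mathcal C_{l,z}$ and $B_z=\bar B$ be given by Lemma 4 for

$$\rho=\rho_z,\qquad\eta=\min(1,\varepsilon)2^{-z-1},\qquad\beta=\beta^{(z)},$$

and set

$$\rho_{z+1}=\Omega\big(2B_z\phi(2B_z)\big).$$

Then $B_{z+1}\ge\rho_{z+1}\ge2B_z$ and $\rho_z\ge z$. At time 0 and right after each update, we have $\zeta=0$, $u=0$ and $V<1$. Thus (3.7) is well defined.

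Consider a solution that satisfies (3.9). As long as finitely many updates have occurred, we have $V\le1$, and so (3.10) holds. Assumption (A1) then gives $\|w[t]\|\le\chi(r+\varepsilon)$. Consequently, the first factor in (3.4) is at most

$$\Theta=\chi\big(\chi(r+\varepsilon)+r+\varepsilon\big).$$

Choose an integer $z^*\ge\max(\Theta,(1+c)r)$. Then $z(0)\le z^*$, and $|\alpha_0|,|\dot\alpha_0|\le z^*$ between updates.

Suppose that an update from $z\ge z^*$ to $z+1$ occurs at time $t_0$. On $[0,t_0]$ we have $|Y|,|u|\le2B_z$. Lemma 5 with $L=2B_z\phi(2B_z)$ gives $|x(t_0)|\le\rho_{z+1}$. Therefore the new controller satisfies all hypotheses of Lemma 4, except possibly the accuracy of $\beta^{(z+1)}$.

If $\beta^{(z+1)}$ is accurate, then for as long as this controller is in use we have $|(Y,\zeta,u)|\le B_{z+1}$ and

$$|x_1-a|\le|x_1(t_0)-a(t_0)|+|e_1|\le\varepsilon(1-2^{-z}+2^{-z-2})<\varepsilon(1-2^{-z-1}).$$

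In that case $V$ never reaches 1 again.

The vector $(\pi_1,\dots,\pi_q)$ lies in the compact set $[r^{-n},r^n]^q$. For each $z$, the vectors for which $\beta^{(z)}$ is accurate form an open set. By density, the sets with $z>z^*$ cover the compact set. A finite subcover gives an integer $z^{**}>z^*$, independent of the solution, such that $\beta^{(z)}$ is accurate for some $z\in(z^*,z^{**}]$.

It follows that $z(t)\le z^{**}$. In particular, updates cannot accumulate, and (3.10) holds on the whole interval of existence. Moreover, $|(Y,\zeta,u)|\le2B_{z^{**}}$, and Lemma 5 gives $|x|\le\rho_{z^{**}+1}$. Together with the bound on $w$, this proves (3.11). $\lhd$

## 6. Concluding Remarks

For the strict-feedback systems considered here, adaptation removes the need to know the sizes of the disturbances, the input coefficients and the gain of the unmodeled dynamics. It cannot remove the restriction on fast relative variations of the input coefficients. The tolerable variation decays exponentially with the number of consecutive unmeasured states, and switched linear controllers attain this order.

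Three questions remain open. The first is the exact base of the exponential, which we have only located between 2 and 3.21. The second is whether two varying gains, one at the sensor and one at the actuator, already force an exponential law; our proof uses a third gain to hide errors at zero crossings. The third is whether Theorem 2 has a counterpart with a smooth update law and moderate gains, since the present controller switches, uses very large gains and assumes noise-free measurements.
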